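# ONE RECURSION FOR BIASED ROUTING: A SHORT PROOF OF THE EXACT SUPERVISION ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The biased-routing theorem for selective distillation identifies three quantities: the best worst-case risk under a supervision budget, a weighted allocation minimum, and the risk left after subtracting the largest marginal gains. Its existing proof edits a placement to remove supervised routers, solves an allocation problem, shows that the solution is monotone on the Boolean cube, and compares adaptive with stationary routing. We prove the full theorem by checking that all three quantities satisfy one scalar recursion. A single inequality for affine functions gives both bounds on the worst-case risk, and no external result is used. The argument also identifies exactly which teacher intervals the theorem can accommodate.

## 1 INTRODUCTION

Supervising one branch of a sequential task can push a worst-case student toward another. The value of a teacher label therefore depends, in general, on where the other labels are placed. Anonymous (2027, Theorem 1) found a model in which this interaction disappears at the optimum. When biased routing leads to identical hazards, an optimal placement ignores the routers and treats the routing probabilities as fixed.

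Their proof, the only earlier one we know, has five parts:

1. Delete router constraints from the bottom up, exchanging subtrees when needed.
2. Obtain a lower bound from stationary routing.
3. Minimize that bound greedily, respecting the order of gains within each hazard.
4. Show that the greedy allocation is coordinatewise monotone, including at ties.
5. Show, by a further induction or a coupling, that adaptive routing cannot exploit a monotone allocation.

This paper makes two contributions. First, we replace these parts by an induction on optimal values. The induction never edits a placement or examines the shape of the greedy allocation, so parts 4 and 5 are no longer needed. Second, we show that the hypothesis used by the induction, which is weaker than the original one, is also necessary.

## 2 WHAT THE CERTIFICATE MEASURES

Fix an integer $k\ge1$ and numbers $0<u<v\le1$, $1/2<\ell<1$, and $\ell\le r\le1$. Put $a=u/v$. An *instance of depth* $m\ge0$ consists of $m+k$ binary decisions and fails exactly when the final $k$ actions all equal 1. A policy $q$ plays action 1 with probability $q_h$ at history $h$. Its failure probability is $R(q)$.

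Histories of length less than $m$ are *routers*. For $x\in\{0,1\}^m$, the histories $x1^j$ with $0\le j<k$ are the *hazard decisions* of copy $x$. A *placement* $M$ is any set of histories chosen for supervision. It confines each $q_h$ to a nonempty interval in $[0,1]$:

| History | Outside $M$ | In $M$ |
|---|---|---|
| Router | $[\ell,r]$ | an interval containing $1/2$ |
| Hazard decision | upper endpoint $v$ | upper endpoint $u$ |

Subject to these rules, the prescribed intervals may differ between histories. Failure is already impossible at all remaining histories, so their intervals are arbitrary. The *certificate* $\mathcal R(M)$ is the supremum of $R(q)$ over policies respecting every interval.

For $m\ge1$, the two subtrees of the root are instances of depth $m-1$. Let $M_0,M_1$ be the parts of $M$ in them, and let $I$ be the root interval. Conditioning on the first action gives

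$$\mathcal R(M)=\sup_{t\in I}\big[(1-t)\mathcal R(M_0)+t\,\mathcal R(M_1)\big],\tag{1}$$

because the two subtree policies are constrained separately and enter with nonnegative weights.

## 3 THREE QUANTITIES AND ONE RECURSION

Let $|x|$ count the ones in $x\in\{0,1\}^m$. Define routing weights and gains by

$$w_x=\ell^{|x|}(1-\ell)^{m-|x|},\qquad G(x,j)=w_xv^k(a^j-a^{j+1}),\quad 0\le j<k.$$

List the $k2^m$ gains, with multiplicity, as $G_{(1)}\ge G_{(2)}\ge\cdots$.

**Theorem 1** (Exact allocation; Anonymous, 2027). *For every integer $0\le B\le k2^m$,*

$$\min_{|M|\le B}\mathcal R(M)\;=\;v^k\min_{\substack{n_x\in\{0,\dots,k\}\\ \sum_xn_x\le B}}\sum_xw_xa^{n_x}\;=\;v^k-\sum_{i=1}^BG_{(i)}.\tag{2}$$

*The first minimum is attained by a placement containing no router. The least budget reaching a target risk can be computed from $k(m+1)$ gain types, without listing the routing histories.*

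**Key argument.** Each division of the budget between the two subtrees gives a risk that is affine in the root probability $t$. Reversing the division reflects this line about $t=1/2$. Hence the lowest value of any line at $\ell$ bounds every line from below on $[1-\ell,\ell]$. In particular, the line attaining that value cannot slope upward, so moving $t$ above $\ell$ does not help the adversary.

**Proof.** For all integers $B\ge0$, define

$$f_0(B)=v^ka^{\min(B,k)},\qquad f_m(B)=\min_{i+j\le B}\big[(1-\ell)f_{m-1}(i)+\ell f_{m-1}(j)\big],\tag{3}$$

where $i,j$ are nonnegative integers. We show by induction on $m$ that each expression in (2) equals $f_m(B)$.

*The certificate.* The claim is that, in every instance of depth $m$ and for every $B\ge0$, the optimum is $f_m(B)$ and is attained without routers. At depth zero, supervising $n$ hazard decisions gives certificate $u^nv^{k-n}=v^ka^n$, so the claim holds.

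For $m\ge1$, put $L_{ij}(t)=(1-t)f_{m-1}(i)+tf_{m-1}(j)$. If $i+j\le B$, then both $L_{ij}(\ell)$ and $L_{ij}(1-\ell)=L_{ji}(\ell)$ are candidates in the minimum (3). Since $L_{ij}$ is affine,

$$L_{ij}(t)\ge f_m(B)\qquad\text{whenever } i+j\le B\text{ and }t\in[1-\ell,\ell].\tag{4}$$

For the lower bound, let $|M|\le B$, $i=|M_0|$, and $j=|M_1|$. The root interval contains a point $t\in[1-\ell,\ell]$, namely $\ell$ or $1/2$. By (1), the induction hypothesis, and (4), we have $\mathcal R(M)\ge L_{ij}(t)\ge f_m(B)$.

For attainment, let $(i,j)$ minimize (3). By (4), $L_{ij}(1/2)\ge f_m(B)=L_{ij}(\ell)$, so $L_{ij}$ is nonincreasing. Leave the root unsupervised, and use optimal router-free placements for budgets $i$ and $j$ in subtrees 0 and 1. By (1), the certificate is $\max_{t\in[\ell,r]}L_{ij}(t)=L_{ij}(\ell)=f_m(B)$.

*The weighted minimum.* At depth zero it equals $f_0(B)$. At positive depth, give budget $i$ to the strings beginning with 0 and budget $j$ to those beginning with 1. Since $w_{0x}=(1-\ell)w_x$ and $w_{1x}=\ell w_x$, minimizing within each half and then over $i+j\le B$ gives (3).

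*The gains.* Let $S_m(B)$ be the largest total of at most $B$ gains. Gains are positive, so this is $\sum_{i\le B}G_{(i)}$ when $B\le k2^m$. At depth zero they decrease in $j$ and telescope, giving $v^k-S_0(B)=f_0(B)$. The list at depth $m$ consists of two copies of the list at depth $m-1$, scaled by $1-\ell$ and $\ell$. Thus

$$S_m(B)=\max_{i+j\le B}\big[(1-\ell)S_{m-1}(i)+\ell S_{m-1}(j)\big],$$

and $v^k-S_m$ satisfies (3). This proves (2).

*Target budgets.* The gain $G(x,j)$ depends only on the type $(s,j)$ with $s=|x|$. There are $k(m+1)$ types, and type $(s,j)$ occurs $\binom ms$ times. For a target $\rho\in[u^k,v^k)$, sort the types by decreasing gain and take whole types as long as the total stays below $v^k-\rho$. If the remaining deficit is $D$ and the next type has gain $g$, take $\lceil D/g\rceil$ of its members. By (2), the number taken is the least sufficient budget. Larger targets need no supervision, and smaller ones are unattainable. □

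This proof is complete as it stands. The entropy law follows from it by the standard counting argument, recalled in Appendix A.1.

**Corollary 2** (Entropy law; Anonymous, 2027). *Fix $k,u,v,\ell$, and let $B_m(\beta)$ be the least budget with certificate at most $v^k-\beta(v^k-u^k)$. For $0<\beta<1$,*

$$\lim_{m\to\infty}\frac{\log_2B_m(\beta)}m=-\ell\log_2\ell-(1-\ell)\log_2(1-\ell),$$

*whereas $B_m(1)=k2^m$.*

**A small example.** Take $m=1$, $k=2$, $\ell=3/4$, $v=1$, $u=1/2$, and $B=3$. The division $(1,2)$ gives the line $1/2-t/4$, and its reverse gives $1/4+t/4$. At $t=\ell$ their values are $5/16$ and $7/16$. The lower line decreases, so its certificate is $5/16$ for every $r$. The gains are $6/16,\ 3/16,\ 2/16,\ 1/16$, and subtracting the largest three from 1 again gives $5/16$.

## 4 WHEN A ROUTER IS WORTH SUPERVISING

The proof needs only that each supervised router's interval meet $[1-\ell,\ell]$. The teacher may therefore exclude uniform routing. No weaker condition on a closed teacher interval works for all hazards.

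**Proposition 3** (Sharp teacher condition). *Fix $\ell,r$, and give every supervised router the nonempty closed interval $J\subseteq[0,1]$, which need not contain $1/2$. If $J$ meets $[1-\ell,\ell]$, all conclusions of Theorem 1 hold. Otherwise there are $k,u,v,B$ for which every optimal placement at depth one supervises the router.*

When $J$ misses $[1-\ell,\ell]$, one router label forces more mass onto a single copy than the base can guarantee. For a long hazard with small individual gains, this is worth more than one additional hazard label. Appendix A.2 gives the calculation.

The hazard itself can also be changed. Suppose every route ends in the same finite task, whose optimal certificate at budget $n$ is $g(n)$. Starting (3) from $f_0=g$, the first two parts of the proof give the optimum $\min\sum_xw_xg(n_x)$ over nonnegative integers with $\sum_xn_x\le B$, attained without routers. Diminishing returns are used only for the formula with sorted gains.

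## 5 RELATED WORK

The model, Theorem 1, and Corollary 2 are due to Anonymous (2027). Two ingredients of our proof have counterparts there. Their exchange step uses the symmetry between sibling subtrees that underlies (4). Their equation (10) is a general min–max budget recurrence, which they use as a numerical check independent of their proof. Our observation is that applying the symmetry to optimal values collapses that recurrence to (3). This removes router supervision and identifies the worst routing probability at the same time, without first solving the allocation problem.

Equation (1) is the usual backup of rectangular robust dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005). The second equality in (2) is a case of classical marginal allocation (Fox, 1966; Federgruen & Groenevelt, 1986). Both are proved above in the form needed.

Bit sequences whose conditional probabilities are chosen adaptively in $[1-\ell,\ell]$ are the sources of Santha & Vazirani (1986). Induction on the first symbol is an established tool for them. Beigi et al. (2014) track extremal event probabilities recursively, and Gavinsky & Pudlák (2019, Lemma 1) bound such a probability by dividing a set between two subtrees. Those works concern randomness extraction and condensing, and their intervals do not depend on a supervision choice.

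## 6 DISCUSSION

The allocation theorem rests on two facts: sibling subtrees have the same optimal value at each budget, and risk is affine in the probability of choosing between them. Together they imply that a budget division optimal against routing probability $\ell$ is already safe against every larger probability.

The scope remains that of repeated tasks and separate constraints at each history. With different sibling tasks the reflection behind (4) can fail, and with coupled constraints (1) can fail. The result counts constrained histories. Whether a trained student satisfies those constraints has to be established separately.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## A PROOFS OF THE SUPPLEMENTARY RESULTS

### A.1 THE ENTROPY LAW

We follow the covering argument of Anonymous (2027). By (2), $B_m(\beta)$ is the least value of $\sum_xn_x$, with $n_x\in\{0,\dots,k\}$, subject to

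$$\sum_xw_x\,\frac{1-a^{n_x}}{1-a^k}\ge\beta.$$

Each fraction lies in $[0,1]$, vanishes at $n_x=0$, and equals 1 exactly at $n_x=k$. The weights are positive and sum to 1, so $B_m(1)=k2^m$.

For $0<\beta<1$, let $N$ be the least size of a set of strings with $w$-mass at least $\beta$. The support of any feasible allocation is such a set. Conversely, putting $n_x=k$ on such a set is feasible. Therefore $N\le B_m(\beta)\le kN$.

It remains to apply the typical-set count (Cover & Thomas, 2006). Let $h$ be the claimed limit and fix $\varepsilon>0$. Under $w$, the variable $-\log_2w_x$ is a sum of $m$ independent, identically distributed terms of mean $h$. By the weak law of large numbers, the set

$$T=\{x:\ 2^{-m(h+\varepsilon)}\le w_x\le2^{-m(h-\varepsilon)}\}$$

has mass tending to 1. For large $m$, this gives $N\le|T|\le2^{m(h+\varepsilon)}$. Also for large $m$, any set of mass at least $\beta$ has mass at least $\beta/2$ inside $T$, so $N\ge(\beta/2)2^{m(h-\varepsilon)}$. Take logarithms, divide by $m$, and let $m\to\infty$ and then $\varepsilon\to0$. □

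### A.2 THE SHARP TEACHER CONDITION

If $J$ meets $[1-\ell,\ell]$, use a point of the intersection as $t$ in the lower bound for a supervised root. The rest of the proof of Theorem 1 is unchanged.

Otherwise $J$ lies strictly on one side of $[1-\ell,\ell]$. Since $J$ is closed, there are an action $z$ and a number $s>\ell$ such that a supervised router must play $z$ with probability at least $s$. Choose $k\ge2$ with $s(k-1)>\ell k$. Because $(1-a^{k-1})/(1-a)\to k-1$ as $a\uparrow1$, we can choose $a\in(0,1)$ with

$$s(1-a^{k-1})>\ell k(1-a).\tag{5}$$

Set $m=1$, $v=1$, $u=a$, and $B=k$.

Suppose a placement omits the router and supervises $i$ and $j$ hazard decisions in copies 0 and 1, where $i+j\le k$. The root probability $\ell$ is feasible. Using $1-a^n\le n(1-a)$ and $1-\ell<\ell$, its certificate is at least

$$(1-\ell)a^i+\ell a^j\ge1-\ell k(1-a).$$

Supervising the router and $k-1$ hazard decisions of copy $z$ instead gives a certificate of at most $1-s(1-a^{k-1})$. By (5), this is strictly smaller. □
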